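# Conformal Prediction for Time Series without Mixing: Conditional Coverage and a Sharp Limit on the Forecast Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for time series are often calibrated once and then used for a long time. Lee, Lee and Xie recently proved that three conformal methods built on deep sequence models have asymptotic conditional coverage at arbitrary forecast origins, provided that the series is mixing and further regularity conditions hold. We determine what remains true without mixing. First, we extend their guarantees to ergodic series whose context is not singular with respect to the remote past, allowing growing networks and softmax weights. Second, we assume stationarity alone. We construct a method that, calibrated on $T$ observations and used at origin $t_T$, has asymptotic coverage at least $\min\{1-\alpha,\liminf T/t_T\}$ on every set of contexts of positive probability. We prove a matching impossibility result. Among methods that give short intervals on regular series, level $1-\alpha$ can therefore be guaranteed for every stationary series if and only if $\limsup t_T/T\le 1/(1-\alpha)$.

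## 1 Introduction

Conformal prediction turns the residuals of a forecaster into prediction intervals. For time series, exchangeability is usually replaced by stationarity together with a mixing condition. Mixing is a real restriction: even a seasonal signal with random phase, observed in independent noise, violates it.

Lee, Lee and Xie [1] analyze three uses of a deep sequence encoder: quantile regression (DSCP-QR), quantile function estimation (DSCP-QFE), and localized calibration (DSCP-Local). They prove conditional coverage along any deterministic sequence of forecast origins. Their first two theorems require $\alpha$-mixing, bounded residuals, a density lower bound, and a fixed compact model class that approximates the true quantiles arbitrarily well and hence contains them. Their third requires $\beta$-mixing, local mass and continuity conditions, and a bandwidth matched to the unknown mixing coefficients. This leaves open whether mixing is needed, and how long a calibration stays valid without it.

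Our contributions are as follows:

- We prove the conditional coverage guarantees of [1] for all three methods without mixing or density lower bounds. The networks may grow with $T$, and the bandwidth need not depend on the process (Theorems 3.1 and 3.2).
- We introduce a guarded localized method with a coverage guarantee for every stationary series. Its marginal guarantee holds in finite samples, and the guard is asymptotically inactive on $\beta$-mixing series with continuous conditional residual laws (Theorem 3.3).
- We show that, under stationarity alone, nominal coverage can be maintained up to origin $T/(1-\alpha)$ and no further (Theorem 3.4 and Corollary 3.5). For 90% intervals, a calibration lasts asymptotically $T/9$ steps.

### 1.1 Related Works

**Coverage under temporal dependence.** Marginal coverage of split conformal prediction has been bounded through mixing and switch coefficients [2, 3]. Zhai, Cheng and Wu [4] avoid mixing by assuming polynomial decay of a functional dependence measure and a consistent learner. Their guarantees are marginal and concern fixed forecast horizons. He and Yang [5] obtain conditional coverage rates for kernel calibration under polynomial $\beta$-mixing and Hölder smoothness. These works give rates, which we do not. Adaptive conformal inference [6] attains long-run coverage on arbitrary sequences but needs continuing feedback. Like our guarded method, it sometimes outputs the whole line. To our knowledge, no threshold on the forecast origin has been identified before.

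**Estimation from ergodic data.** The law of the next observation can be estimated for every stationary ergodic series [7], and next-step quantiles can be predicted with optimal average loss [8]. Those results do not address distant origins. In contrast, no density or regression estimator is consistent for all ergodic series [9, 10]. Our lower bound borrows the strategy of [9, 10], which defeats a procedure along a sparse sequence of sample sizes.

Combining conditional densities with martingales and the ergodic theorem goes back at least to Györfi [11]; see [12] for conditional quantiles and [13] for the related model of smoothed data. We use this idea in Theorems 3.1 and 3.2, while allowing singular components and imposing no continuity in the context.

### 1.2 Problem Setup

We follow the setting of [1]. A fixed forecaster predicts $Y_{t+\ell}$ at time $t$, and $e_t$ denotes its signed residual. The context $Z_t$ takes values in a Euclidean space, and $W_t=(Z_t,e_t)$ is strictly stationary.

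A procedure maps $W_1,\dots,W_T$, the current context $Z_t$, and an independent random seed measurably to a set $\widehat C_{T,t}\subseteq\mathbb R$. Adding the point forecast gives the prediction set for $Y_{t+\ell}$, so the coverage event is $E_{T,t}=\{e_t\in\widehat C_{T,t}\}$.

Fix levels $0<\alpha_l<\alpha_h<1$ with $\alpha_h-\alpha_l=1-\alpha$, and deterministic origins $t_T\ge T+\ell$. The target in [1] is
$$\mathbb P(E_{T,t_T}\mid Z_{t_T})=1-\alpha+o_P(1).\tag{1}$$
We also use an asymptotic form of coverage conditional on sets [14]. A procedure has *setwise coverage at level $c$* if
$$\liminf_{T\to\infty}\mathbb P(E_{T,t_T}\mid Z_{t_T}\in A)\ge c\quad\text{for every Borel }A\text{ with }P_Z(A)>0.\tag{2}$$
Property (1) implies (2) with $c=1-\alpha$. Throughout,
$$\theta=\liminf_{T\to\infty}T/t_T.$$

## 2 Methods

### 2.1 Quantile Regression, Quantile Function Estimation, and Localization

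We first recall the methods of [1]. Let $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, and let $\nu$ be a probability law with compact support in $(0,1)$. DSCP-QR and DSCP-QFE choose $\widehat q_T$ in a network class $\mathfrak Q_T$ to approximately minimize the average over training pairs of
$$\int\rho_\tau\{e_i-q(Z_i,\tau)\}\,\nu(d\tau).\tag{3}$$
The support of $\nu$ is finite for DSCP-QR and an interval for DSCP-QFE. The integral may be replaced by one independently sampled level per pair. The output is $[\widehat q_T(Z_t,\alpha_l),\widehat q_T(Z_t,\alpha_h)]$.

DSCP-Local uses a fixed encoder $H_t=\operatorname{Enc}(Z_t)\in\mathbb R^d$, possibly the identity. It weights $e_i$ in proportion to $K(\|H_i-H_t\|/b_T)$ and outputs the interval between the weighted $\alpha_l$- and $\alpha_h$-quantiles.

### 2.2 Guarded Localized Conformal Prediction

Our method compares consecutive blocks of calibration data and becomes conservative where they disagree. Fix an integer $n\ge1$ with $(n+3)^2\le T$. For the origin $t>T$, put
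$$m=\lfloor T/(n+3)\rfloor,\qquad N=\lfloor t/m\rfloor-1.$$
Draw $J$ uniformly from $\{1,\dots,m\}$, set $t_0=t-Nm-J$, and define the blocks $B_j=\{t_0+jm+1,\dots,t_0+(j+1)m\}$. Since $0\le t_0<2m$, the blocks $B_0,\dots,B_n$ are observed. The origin $t$ has a uniform position in $B_N$.

Let $\mathcal P_k$ consist of the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and the complement of that box, with $\mathcal P_0=\{\mathbb R^d\}$. Choose $k_T\to\infty$ with $|\mathcal P_{k_T}|=o(T)$. Members of $\mathcal P_0,\dots,\mathcal P_{k_T}$ are *cells*, and members of $\mathcal P_{k_T}$ are *leaves*. For a signed measure $\sigma$ on $\mathbb R^d\times\mathbb R$, write
$$\|\sigma\|=\sum_{\text{leaves }c}\ \sup_{\text{intervals }I}|\sigma(c\times I)|.$$

Let $\widehat\mu_j$ be the empirical law of $V_i=(H_i,e_i)$ over $B_j$, and let $\widehat\mu_j^A$ be this law conditioned on $H\in A$. For a cell $A$, set $\Delta_j(A)=1$ if $B_{j-1}$ or $B_j$ does not visit $A$. Otherwise set
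$$\Delta_j(A)=\min\{1,\ n^3\|\widehat\mu_j^A-\widehat\mu_{j-1}^A\|\}.$$
Let $r(h)$ be the maximum of $\Delta_j(A)$ over $1\le j\le n$ and cells $A\ni h$.

For a leaf $c$, let $I(c)$ be the closed interval between the empirical $\alpha_l$- and $\alpha_h$-quantiles of the residuals in $B_0\cup\dots\cup B_n$ with $H_i\in c$. If there are none, put $I(c)=\mathbb R$.

With probability $r(H_t)$ the guard fires and the method outputs $\mathbb R$. Otherwise it outputs $I(c)$ for the leaf $c\ni H_t$. We call this method Guarded-Local.

## 3 Theoretical Analysis

Let $s(k)$ be the mass of the singular part of the joint law of $((W_i)_{i\le0},Z_k)$ relative to the product of its two marginals. We call the series *nonsingular* if $s(k)\to0$.

Since $s(k)\le\beta(k)$, every $\beta$-mixing series is nonsingular. However, the condition requires no decay of dependence. Suppose $Z_t$ is a function of a finite window of raw observations, and a sufficiently distant window has a Lebesgue density given the past. Then $s(k)=0$ for large $k$. This covers Gaussian series with nonsingular innovations and arbitrarily long memory. It also covers any stationary signal plus independent i.i.d. noise with a density.

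Appendix A contains the precise assumptions and complete proofs.

### 3.1 Asymptotic Conditional Coverage for DSCP-QR and DSCP-QFE

We keep the approximation and optimization requirements of [1]. The model class may be compact, in which case ergodicity suffices. It may also grow with entropy $o(T)$, in which case we assume nonsingularity and withhold the last $\lfloor\sqrt T\rfloor$ pairs from training.

**Theorem 3.1 (Conditional coverage for DSCP-QR and DSCP-QFE).** *Under Assumptions A.1, A.6 and A.7, both methods satisfy (1) for every sequence of origins.*

The compact case is a routine extension and already contains Theorems 3.1 and 3.2 of [1]. The growing case removes the need for the true quantiles to lie in a fixed class.

*Proof sketch.* Outside an event of small probability, a context has a bounded density given the distant past. The empirical risk then splits into a martingale and an ergodic average of densities. The same density bound transfers consistency to the test context (see Appendix A.2).

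### 3.2 Asymptotic Conditional Coverage for DSCP-Local

**Theorem 3.2 (Conditional coverage for DSCP-Local).** *Suppose $V_t=(H_t,e_t)$ satisfies Assumptions A.1 and A.2, and Assumption A.8 holds. For every sequence of origins, DSCP-Local satisfies (1) with $H$ in place of $Z$. It satisfies (1) itself if and only if the interval between the true $H$-conditional quantiles has coverage $1-\alpha$ given $Z_0$, almost surely.*

Any bandwidth with $b_T\to0$ and $Tb_T^d\to\infty$ is admissible, as for independent data. For the Euclidean metric, the theorem contains the coverage statements of [1, Theorem 3.3 and Corollary 3.4]. Gaussian kernels are allowed. This includes the squared-distance and cosine softmax weights left outside the theory of [1], when the temperature varies suitably with $T$.

*Proof sketch.* Apply the preceding decomposition to the kernel sums. Kernel smoothing is bounded on $L^1(P_H)$ uniformly in the bandwidth, so the exceptional observations contribute little (see Appendix A.3).

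### 3.3 Coverage under Stationarity Alone

**Theorem 3.3 (Coverage for Guarded-Local).** *Let $c_{T,t}=\min\{1-\alpha,\ T/t-5/n\}$, where $n$ may depend on $T$.*

*(i) For every stationary series and all $t>T\ge(n+3)^2$,*
$$\mathbb P(E_{T,t})\ge c_{T,t}.$$
*Moreover, for every Borel $A$ with $P_H(A)>0$,*
$$\liminf_{T\to\infty}\ \inf_{t>T}\ \{\mathbb P(E_{T,t}\mid H_t\in A)-c_{T,t}\}\ge0.$$

*(ii) Suppose $n$ is fixed, $V_t$ is ergodic and nonsingular, and the conditional CDF of $e_0$ given $H_0$ is almost surely continuous. For every sequence of origins, the guard fires with probability tending to zero, the endpoints approach the true conditional quantiles in probability, and (1) holds with $H$ in place of $Z$.*

*Proof sketch.* Coverage can be lost only if two consecutive blocks before the origin disagree. By stationarity, the expected largest disagreement among the observed blocks is at least $n/N\approx T/t$ times that among all blocks. The guard converts this observed fraction into coverage (see Appendix A.4).

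### 3.4 A Sharp Limit on the Forecast Origin

A lower bound must exclude trivial procedures. Call a series *regular* if:

- it is stationary and geometrically $\beta$-mixing;
- $Z_0$ has compact support and $e_0\in[0,1]$;
- the conditional density of $e_0$ is bounded above and away from zero on $[0,1]$, and is locally constant in the context.

Regular series satisfy the distributional assumptions of [1, Theorem 3.1]. Write $q_\tau^\star$ for their conditional quantiles. A procedure is *informative* if there is $\Lambda<\infty$ such that, for every regular series,
$$\limsup_{T\to\infty}\mathbb E\operatorname{Leb}(\widehat C_{T,t_T}\cap[0,1])\le\Lambda\,\mathbb E[q^\star_{\alpha_h}(Z_0)-q^\star_{\alpha_l}(Z_0)].\tag{4}$$

**Theorem 3.4 (Impossibility).** *Suppose $t_T-T$ is unbounded, and let $p=\frac12\min\{\alpha_l,1-\alpha_h\}$. For every informative procedure there is a stationary ergodic series, with i.i.d. uniform residuals and $e_t$ independent of $Z_t$ for each $t$, such that:*

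*(i) $\liminf_T\mathbb P(E_{T,t_T})\le\theta$;*

*(ii) along a subsequence, $\mathbb P(E_{T,t_T}\mid Z_{t_T}\in A_T)\to0$ for some sets with $P_Z(A_T)=p$.*

By (ii), when $t_T-T$ is unbounded, no informative procedure can upgrade (2) to (1) for all ergodic series. In particular, nonsingularity cannot be deleted from Theorem 3.2.

*Proof sketch.* The context contains a signal about the residual, shifted by a slowly changing mask. If the mask is constant during calibration, an informative procedure must output a short set. With probability about $1-T/t$, the mask first changes between calibration and prediction, and that set misses. A single series does this at infinitely many scales (see Appendix A.5).

**Corollary 3.5 (Sharp threshold).** *An informative procedure with setwise coverage at level $1-\alpha$ for every stationary series exists if and only if*
$$\limsup_{T\to\infty}\frac{t_T}{T}\le\frac1{1-\alpha}.$$
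*When this fails, the largest level that an informative procedure can guarantee is exactly $\theta$. In both cases the level is attained by Guarded-Local, with $\Lambda=1$.*

## 4 Conclusion

The conditional coverage guarantees of [1] extend well beyond mixing series. Under stationarity alone, the attainable coverage is determined by the ratio of calibration length to forecast origin.

The guarantee under stationarity alone is one-sided, averages over the calibration data and the randomization, and permits the whole line as an output. Our constants are not tuned for practice, and Theorem 3.1 still assumes approximate global optimization. Less conservative guards and their empirical evaluation are natural next steps.

## Appendix A. Detailed Theoretical Analysis and Proofs

Extend the stationary series to $t\in\mathbb Z$, and write $\Xi_t=(W_t,W_{t-1},\dots)$. Let $F(\cdot\mid z)$ be the conditional residual CDF. Its set of $\tau$-quantiles is
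$$Q_\tau(z)=\{a:F(a-\mid z)\le\tau\le F(a\mid z)\}=[q_\tau^-(z),q_\tau^+(z)].$$
An estimate approaches the true quantile if its distance to this set tends to zero. For the localized methods, all notation is applied to $(H_t,e_t)$.

### A.1 Common Assumptions and Lemmas

**Assumption A.1 (Ergodicity and no atoms at the endpoints).** The series is stationary and ergodic, and $\mathbb P\{e_0\in Q_\tau(Z_0)\}=0$ for $\tau\in\{\alpha_l,\alpha_h\}$.

The second condition holds for continuous conditional CDFs, and under the local density assumption of [1].

**Assumption A.2 (Nonsingularity).** $s(k)\to0$.

Singular mass cannot increase when either coordinate is replaced by a function of it. Hence Assumption A.2 for $W_t$ implies it for $V_t$.

**Lemma A.3 (From quantiles to coverage).** *Under Assumption A.1, write $t=t_T$ and suppose random endpoints satisfy $\operatorname{dist}(\widehat q_\tau,Q_\tau(Z_t))\xrightarrow{p}0$ for $\tau\in\{\alpha_l,\alpha_h\}$. Let $E_t^\star=\{q^-_{\alpha_l}(Z_t)\le e_t\le q^-_{\alpha_h}(Z_t)\}$. Then $\mathbb P(E_{T,t}\triangle E_t^\star)\to0$, and (1) holds.*

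*The hypothesis holds if $\widehat q_\tau$ is the $\tau$-quantile of a random CDF with $\widehat F(u)-F(u\mid Z_t)\xrightarrow{p}0$ for every $u$.*

*Proof.* The two events agree unless an estimated endpoint is more than $\eta$ from its quantile set, or $e_t$ is within $\eta$ of one of these sets. The first probability vanishes as $T\to\infty$. The second does not depend on $T$ and vanishes as $\eta\downarrow0$. Since $\mathbb P(E_t^\star\mid Z_t)=1-\alpha$, we obtain, as in [1],
$$\mathbb E|\mathbb P(E_{T,t}\mid Z_t)-(1-\alpha)|\le\mathbb P(E_{T,t}\triangle E_t^\star)\to0.$$

For the last claim, choose rationals $u\in(q^-_\tau(Z_t)-\eta,q^-_\tau(Z_t))$ and $u'\in(q^+_\tau(Z_t),q^+_\tau(Z_t)+\eta)$. They satisfy $F(u\mid Z_t)<\tau<F(u'\mid Z_t)$. With probability arbitrarily close to one, they can be taken from a fixed finite set, with both inequalities holding by a fixed margin. Convergence on that finite set then gives $u<\widehat q_\tau\le u'$. ∎

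**Lemma A.4 (Bounded conditional densities).** *Under Assumptions A.1 and A.2, let $y_t\in[0,1]$ be a fixed function of $e_t$, and put $\bar y(z)=\mathbb E[y_0\mid Z_0=z]$. For each $\varepsilon>0$ there are constants $k,M$, events $G_t\in\sigma(\Xi_t)$ with $\mathbb P(G_t^c)\le\varepsilon$, and functions $f_t(z)=f(\Xi_{t-k},z)\in[0,M]$ such that:*

*(i) $\mathbb E[\mathbf 1_{G_t}\psi(\Xi_{t-k},Z_t)]\le M\,\mathbb E\int\psi(\Xi_{t-k},z)P_Z(dz)$ for all measurable $\psi\ge0$;*

*(ii) $\mathbb E[\mathbf 1_{G_t}y_tg(Z_t)\mid\Xi_{t-k}]=\int gf_t\,dP_Z$ for all bounded measurable $g$;*

*(iii) $\limsup_m\mathbb E\|\bar f_m-\bar y\|_{L^1(P_Z)}\le\varepsilon$, where $\bar f_m=m^{-1}\sum_{t=1}^mf_t$.*

*Proof.* Choose $k$ with $s(k)<\varepsilon$. The law of $(\Xi_{-k},Z_0)$ has a part with density $\varphi$ relative to the product of its marginals, and a singular part carried by a product-null set $\mathcal N$. For large $M$, the set $\mathcal D=\{\varphi\le M\}\setminus\mathcal N$ has probability at least $1-\varepsilon$. Taking $G_t=\{(\Xi_{t-k},Z_t)\in\mathcal D\}$ gives (i).

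By (i), the measure $\mathbb E[\mathbf 1_{G_0}y_0\mathbf 1\{(\Xi_{-k},Z_0)\in\cdot\}]$ has a density $f\le M$ relative to the product. This gives (ii).

The ergodic theorem at each $z$, followed by bounded convergence, gives $\mathbb E\|\bar f_m-\mathbb Ef_0\|_1\to0$. Finally, $\mathbb Ef_0\le\bar y$ and $\int(\bar y-\mathbb Ef_0)\,dP_Z\le\mathbb P(G_0^c)$. This gives (iii). ∎

**Lemma A.5 (Uniform convergence over subexponential classes).** *In the setting of Lemma A.4, let $m=m_T\to\infty$. Let $\mathcal G_T$ be deterministic finite classes of functions bounded by one, with $\log|\mathcal G_T|=o(m)$. Then*
$$\mathbb E\max_{g\in\mathcal G_T}\Big|\frac1m\sum_{t=1}^my_tg(Z_t)-\mathbb E[y_0g(Z_0)]\Big|\to0.$$

*Proof.* The variables $\mathbf 1_{G_t}y_tg(Z_t)-\int gf_t\,dP_Z$ are bounded by 2 and are martingale differences along each residue class modulo $k$. By the Azuma–Hoeffding bound on their moment generating functions, the displayed expectation is at most
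$$\varepsilon+2k\sqrt{2\log(2|\mathcal G_T|)/m}+\mathbb E\|\bar f_m-\bar y\|_1.$$
Let $T\to\infty$ and then $\varepsilon\downarrow0$. ∎

### A.2 DSCP-QR and DSCP-QFE

Define the conditional and integrated excess risks
$$\Gamma_\tau(a,z)=\int_{q^-_\tau(z)}^a\{F(u\mid z)-\tau\}\,du,\qquad D(q)=\iint\Gamma_\tau(q(z,\tau),z)\,\nu(d\tau)P_Z(dz).$$
Here $\Gamma_\tau(a,z)\ge0$, with equality exactly when $a\in Q_\tau(z)$.

**Assumption A.6 (Approximation and optimization).** The classes $\mathfrak Q_T$ are deterministic, their members are bounded by a constant $B_Q$, and $\inf_{\mathfrak Q_T}D\to0$. The fit $\widehat q_T$ depends only on the training pairs and independent randomness. It minimizes the empirical objective over $\mathfrak Q_T$ up to $o_P(1)$.

**Assumption A.7 (Model classes).** One of the following holds.

(a) The union of the classes is a relatively compact set of continuous functions in the uniform norm on $\operatorname{supp}P_Z\times\operatorname{supp}\nu$, and $\alpha_l,\alpha_h\in\operatorname{supp}\nu$.

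(b) Assumption A.2 holds, and:

- for each compact $\mathcal K$ and $\eta>0$, $\mathfrak Q_T$ has a uniform $\eta$-net on $\mathcal K\times\operatorname{supp}\nu$ of size $\exp(o(T))$;
- the functions are nondecreasing in $\tau$, as are the heads of [1];
- $\nu$ gives positive mass to $(\tau-\delta,\tau]$ and $[\tau,\tau+\delta)$ for $\tau\in\{\alpha_l,\alpha_h\}$ and all $\delta>0$;
- the last $\lfloor\sqrt T\rfloor$ pairs are withheld from training.

The entropy condition allows $o(T/\log T)$ parameters whose range and Lipschitz effect on the output are polynomial in $T$. The approximation condition is automatic for universal approximators when the target quantiles lie in $[-B_Q,B_Q]$. This can always be arranged by training on $\arctan e_t$.

*Proof of Theorem 3.1.* Subtract $\rho_\tau(e_i)$ from the loss in (3), which does not affect the optimization. For $|a|\le B_Q$, the resulting loss $L_\tau(e,a)=\rho_\tau(e-a)-\rho_\tau(e)$ is bounded by $B_Q$ and is 1-Lipschitz in each argument. It is unchanged by clipping $e$ to $[-B_Q,B_Q]$. Its population risk is $\mathcal R(q)=D(q)-D(0)$, where $D(0)<\infty$ by Assumption A.6.

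We first show that the empirical risk converges to $\mathcal R$ uniformly over $\mathfrak Q_T$. In case (a), apply the ergodic theorem to a fixed finite net.

In case (b), choose $\mathcal K$ with $P_Z(\mathcal K^c)\le\eta$. Round the clipped residual to a finite $\eta$-grid, and replace $q$ by a net element. This changes each loss by at most $2\eta+2B_Q\mathbf 1\{Z_i\notin\mathcal K\}$. For each grid value $u$, apply Lemma A.5 with $y_i$ the indicator of rounding to $u$ and $g(z)=B_Q^{-1}\int L_\tau(u,q(z,\tau))\,\nu(d\tau)$. Then let $\eta\downarrow0$.

If levels are sampled, Hoeffding's inequality conditional on the series shows that the two objectives differ by $o_P(1)$ uniformly on the net. In all cases, Assumption A.6 now gives $D(\widehat q_T)\xrightarrow{p}0$.

*Case (a).* The function $D$ is continuous on the compact closure of the classes. Hence its zero set $\mathfrak Q^\star$ is nonempty, and the uniform distance from $\widehat q_T$ to $\mathfrak Q^\star$ tends to zero in probability.

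For $q\in\mathfrak Q^\star$ and almost every $z$, we have $q(z,\tau)\in Q_\tau(z)$ for $\nu$-almost every $\tau$. The set $\{(a,\tau):a\in Q_\tau(z)\}$ is closed, so this extends to all $\tau\in\operatorname{supp}\nu$. By separability, one null set of contexts serves for all $q\in\mathfrak Q^\star$. Lemma A.3 applies.

*Case (b).* Fix $\tau_0\in\{\alpha_l,\alpha_h\}$ and $\eta>0$. Put
$$\tau_+=F(q^+_{\tau_0}(z)+\eta/2\mid z)>\tau_0,\qquad\tau_-=F(q^-_{\tau_0}(z)-\eta/2\mid z)<\tau_0.$$
If $\widehat q_T(z,\tau_0)>q^+_{\tau_0}(z)+\eta$, monotonicity gives $\Gamma_\tau(\widehat q_T(z,\tau),z)\ge\eta(\tau_+-\tau)/2$ for $\tau\in[\tau_0,\tau_+)$. If $\widehat q_T(z,\tau_0)<q^-_{\tau_0}(z)-\eta$, the corresponding bound is $\eta(\tau-\tau_-)/2$ for $\tau\in(\tau_-,\tau_0]$.

Thus, on $\mathcal B_T=\{z:\operatorname{dist}(\widehat q_T(z,\tau_0),Q_{\tau_0}(z))>\eta\}$, the $\nu$-integral of $\Gamma_\tau$ is at least a deterministic $c_\eta(z)>0$. For every $\gamma>0$,
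$$P_Z(\mathcal B_T)\le P_Z(c_\eta<\gamma)+D(\widehat q_T)/\gamma,$$
so $\mathbb EP_Z(\mathcal B_T)\to0$.

For large $T$, the training pairs are functions of $\Xi_{t_T-k}$. Conditioning on the independent randomness and using Lemma A.4(i),
$$\mathbb P(Z_{t_T}\in\mathcal B_T)\le\varepsilon+M\,\mathbb EP_Z(\mathcal B_T).$$
Let $T\to\infty$ and then $\varepsilon\downarrow0$, and apply Lemma A.3. ∎

### A.3 DSCP-Local

Write $K_T(h',h)=K(\|h'-h\|/b_T)$ and $\kappa_T(h)=\int K_T(h',h)P_H(dh')$.

**Assumption A.8 (Kernel and bandwidth).** For positive constants,
$$K_{\min}\mathbf 1\{v\le a_0\}\le K(v)\le K_{\max}(1+v)^{-d-1}.$$
Moreover, $b_T\to0$ and $T\kappa_T(H_0)\to\infty$ in probability.

The local mass and bandwidth assumptions of [1] imply the last condition. So does $Tb_T^d\to\infty$, for any $P_H$. Indeed, tile $\mathbb R^d$ by cubes of diameter $a_0b_T$. On a cube $Q$ we have $\kappa_T\ge K_{\min}P_H(Q)$. In a bounded region, the cubes of mass at most $L/T$ have total mass $O(L/(Tb_T^d))$.

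*Proof of Theorem 3.2.* The same tiling gives the covering bound of [15]:
$$\sup_{h'}\int\frac{K_T(h',h)}{\kappa_T(h)}P_H(dh)\le\frac1{K_{\min}}\sup_{h'}\sum_Q\sup_{h\in Q}K_T(h',h)\le C,\tag{5}$$
where $C$ does not depend on $T$. The contribution from $\|h-h'\|>\delta$ tends to zero uniformly in $h'$, since it is bounded by the tail of a convergent lattice sum.

Consequently, the operator $\mathcal A_Tg(h)=\kappa_T(h)^{-1}\int K_T(h',h)g(h')P_H(dh')$ has norm at most $C$ on $L^1(P_H)$. Also, $\mathcal A_Tg\to g$ in $L^1$ for bounded uniformly continuous $g$, and hence for all $g\in L^1$.

Fix $u\in(-\infty,\infty]$ and apply Lemma A.4 to $y_i=\mathbf 1\{e_i\le u\}$. Then
$$U_T(h):=\frac{\sum_{i\le T}y_iK_T(H_i,h)}{T\kappa_T(h)}=\frac{\sum_{i\le T}\mathbf 1_{G_i^c}y_iK_T(H_i,h)}{T\kappa_T(h)}+\frac{\sum_{i\le T}d_i(h)}{T\kappa_T(h)}+\mathcal A_T\bar f_T(h),$$
where $d_i(h)$ is $\mathbf 1_{G_i}y_iK_T(H_i,h)$ centered given $\Xi_{i-k}$. We bound the three terms under $\mathbb P\otimes P_H$.

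- By (5), the first has mean at most $C\varepsilon$.
- The $d_i(h)$ are orthogonal at lags of at least $k$, and $\mathbb Ed_i(h)^2\le K_{\max}\kappa_T(h)$. For fixed $h$, the second term has second moment at most $2kK_{\max}/(T\kappa_T(h))$, so it vanishes in probability.
- The third has $L^1$ distance at most $C\varepsilon+o(1)$ from $F(u\mid\cdot)$.

Since $\varepsilon$ is arbitrary, $U_T\to F(u\mid\cdot)$ in $\mathbb P\otimes P_H$-probability.

To pass to $h=H_{t_T}$, fix $\varepsilon,k,M$ again. Deleting the last $k$ summands changes $U_T(h)$ by at most $kK_{\max}/(T\kappa_T(h))$. This vanishes in probability at any argument with law $P_H$. The remaining sum is a function of $\Xi_{t_T-k}$ and $h$. Lemma A.4(i), followed by $\varepsilon\downarrow0$, therefore gives
$$U_T(H_{t_T})-F(u\mid H_{t_T})\xrightarrow{p}0.$$
Dividing by the case $u=\infty$ proves consistency of the weighted CDF, and Lemma A.3 gives coverage conditional on $H$.

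That lemma also gives $\mathbb E|\mathbb P(E_{T,t_T}\mid Z_{t_T})-\mathbb P(E^\star_{t_T}\mid Z_{t_T})|\to0$, with $E^\star$ defined through $H$. The law of the second conditional probability does not depend on $T$, which proves the final equivalence. ∎

### A.4 Guarded-Local

The random alignment is a version of the online-to-batch averaging used for stationary prediction in [16]. Condition on $J$ and shift time by $t_0$. By stationarity, we may take $B_j=\{jm+1,\dots,(j+1)m\}$, with the test index uniform on $B_N$ and independent of the series.

*Proof of Theorem 3.3(i).* Since $N\le t/m$ and $nm\ge nT/(n+3)-n\ge T(1-4/n)$,
$$n/N\ge T/t-4/n.\tag{6}$$
If $N>n^2$, then $c_{T,t}<0$ and there is nothing to prove. Assume $N\le n^2$, and note that $N>n$.

Fix a cell $A$ and put $r_j=\max_{1\le i\le j}\Delta_i(A)$. Let $S=\bigcup_c c\times I(c)$, and set $\widehat\mu_N^A(S)=0$ if $B_N$ does not visit $A$. Since $r(h)\ge r_n$ on $A$, averaging over the test index gives
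$$\mathbb P(E_{T,t},H_t\in A)\ge\mathbb E[\widehat\mu_N(A\times\mathbb R)\,\Phi],\qquad\Phi=r_n+(1-r_n)\widehat\mu_N^A(S)\in[0,1].\tag{7}$$

Suppose $r_N<1$. Then all of $B_0,\dots,B_N$ visit $A$, and the triangle inequality gives
$$\|\widehat\mu_N^A-\widehat\mu_j^A\|\le Nr_N/n^3\le r_N/n,\qquad0\le j\le n.$$
The pooled empirical law conditioned on $A$ is a convex combination of $\widehat\mu_0^A,\dots,\widehat\mu_n^A$. By the definition of $I(c)$, it gives $S$ mass at least $1-\alpha$. Since $|\sigma(S)|\le\|\sigma\|$, we obtain $\widehat\mu_N^A(S)\ge1-\alpha-r_N/n$. Using $r_n\le r_N$,
$$\Phi\ge r_n+(1-r_N)(1-\alpha)-r_N/n.\tag{8}$$
This also holds when $r_N=1$, because $\Phi\ge r_n$.

Next we use a classical concavity property of stationary maxima. Let $w$ be the conditional probability of $\{H_0\in A\}$ given the shift-invariant $\sigma$-field. Put $a_j=\mathbb E[wr_j]$, with $r_0=0$. The sequence $(\Delta_j(A))_{j\in\mathbb Z}$ is stationary and $w$ is invariant, so
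$$a_{j+1}-a_j=\mathbb E\big[w\,(\Delta_0(A)-r_j)_+\big].$$
These increments are nonincreasing. Hence $a_n\ge(n/N)a_N$. Combining this with (6) and (8),
$$\mathbb E[w\Phi]\ge\mathbb E\Big[w\Big\{(1-r_N)(1-\alpha)+r_N\Big(\frac nN-\frac1n\Big)\Big\}\Big]\ge c_{T,t}P_H(A).$$
By (7) and stationarity,
$$\mathbb P(E_{T,t},H_t\in A)\ge c_{T,t}P_H(A)-\mathbb E\Big|\frac1m\sum_{i=1}^m\mathbf 1\{H_i\in A\}-w\Big|.\tag{9}$$

For $A=\mathbb R^d$ the last term is zero, which proves the finite-sample bound. For a fixed cell it does not depend on $t$, and it tends to zero by the mean ergodic theorem because $m\ge\sqrt T-1$. Summing (9) handles finite unions of members of any fixed $\mathcal P_k$. Every Borel set differs from such a union by a set of arbitrarily small $P_H$-measure, which completes the proof. ∎

*Proof of Theorem 3.3(ii).* Let $\mu$ be the law of $V_0$, and put $\delta_T=\mathbb E\|\widehat\mu_0-\mu\|$. We first show that the conclusions hold whenever $n^4\delta_T\to0$, even if $n$ varies. Choose $\eta=\eta_T$ with $n^3\eta\to0$ and $n\delta_T/\eta\to0$.

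The quantity
$$\zeta(A)=\sum_{j=0}^n\big\|(\widehat\mu_j-\mu)|_{A\times\mathbb R}\big\|$$
is additive over disjoint cells. Let $\mathcal B$ be the union of the cells with $\zeta(A)>\eta P_H(A)$. The maximal such cells are disjoint, so $P_H(\mathcal B)\le\zeta(\mathbb R^d)/\eta$. Therefore
$$\mathbb P(H_t\in\mathcal B)=\mathbb E\,\widehat\mu_N(\mathcal B\times\mathbb R)\le(n+1)\delta_T/\eta+\delta_T\to0.$$

Outside this event, every cell $A\ni H_t$ satisfies $\|\widehat\mu_j^A-\mu^A\|\le2\eta$ for $0\le j\le n$. Hence $r(H_t)\le4n^3\eta\to0$. Also, the pooled CDF in the leaf $c\ni H_t$ is within $2\eta$ of $\mathbb P(e_0\le u\mid H_0\in c)$. By martingale convergence, the latter differs from $F(u\mid H_t)$ by $o_P(1)$. Lemma A.3 gives the conclusions.

It remains to show that $\delta_T\to0$ for fixed $n$. For a grid $-\infty=u_0<u_1<\dots<u_L=\infty$, monotonicity of CDFs gives
$$\delta_T\le2\sum_{i=1}^L\mathbb E\sum_c\big|(\widehat\mu_0-\mu)(c\times(-\infty,u_i])\big|+2\,\mathbb E\max_i\{F(u_i\mid H_0)-F(u_{i-1}\mid H_0)\}.\tag{10}$$
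For a fixed grid, the first term vanishes by Lemma A.5, applied to the $2^{|\mathcal P_{k_T}|}$ sign functions that are constant on leaves. By continuity and bounded convergence, a suitable grid makes the second term arbitrarily small. ∎

### A.5 Impossibility

*Proof of Theorem 3.4.* Restrict attention to a subsequence along which $t_T-T\to\infty$ and $T/t_T\to\theta$. One exists: if $\theta<1$, the second property implies the first, and if $\theta=1$, the second holds along every subsequence.

**Construction.** All primitive random variables below are independent. Let $e_t$ be i.i.d. uniform on $[0,1)$. At each level $j\ge1$, define three sequences.

- The *flags* $\sigma_{j,t}$ are i.i.d. Bernoulli$(p)$.
- The *signal* $S_{j,t}\in\mathbb Z_{2^j}$ equals $\lfloor2^je_t\rfloor$ if $\sigma_{j,t}=0$. Otherwise it is a fresh uniform variable.
- The *mask* $\xi_{j,t}\in\mathbb Z_{2^j}$ is redrawn uniformly at the times of a stationary renewal process and is constant in between. The spacings are $L_j$ or $L_j+1$ with equal probability.

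Each mask is a function of a finite, irreducible, aperiodic Markov chain. Define the *messages*
$$x_{2j-1,t}=S_{j,t}+\xi_{j,t}\in\mathbb Z_{2^j},\qquad x_{2j,t}=\sigma_{j,t}\in\mathbb Z_2.$$
Message $i$ has a *key* $R_{i,t}$ consisting of $\lambda_i$ fresh fair bits. It also has a fixed *table* $\phi_i$, mapping keys to its message group. Concatenate the binary representations of the pairs
$$\big(R_{i,t},\ x_{i,t}+\phi_i(R_{i,t})\big),\qquad i=1,2,\dots,$$
and let $Z_t$ be the corresponding point of the Cantor set.

For fixed tables, $W_t$ is a factor of a countable product of independent mixing processes, so it is stationary and ergodic. At any one time the masks are independent and uniform, and the flags are independent of $e_t$. Hence $Z_t$ is independent of $e_t$. The context determines all the messages, so $\{\sigma_{j,t}=1\}=\{Z_t\in A_j\}$ for a set with $P_Z(A_j)=p$.

**Frozen series.** A *frozen series of level $j$* keeps the first $2j-1$ pairs, with fixed tables, and holds $\xi_{j,t}$ at a fixed value. All later bits of $Z_t$ are replaced by i.i.d. fair bits. There are finitely many such series, and their laws involve only the parameters $L_1,\dots,L_{j-1}$ and $\lambda_1,\dots,\lambda_{2j-1}$.

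In a frozen series, $Z_t$ determines $S_{j,t}$, and its remaining information is independent of $(e_t,S_{j,t})$. The conditional density of $e_t$ is therefore
$$p+(1-p)2^j\,\mathbf 1\{\lfloor2^ju\rfloor=S_{j,t}\},\qquad u\in[0,1).$$
The $\beta$-mixing coefficients are at most those of the first $j-1$ masks, so the series is regular. By the choice of $p$, both target quantiles lie in one interval of length $2^{-j}$.

**Choice of parameters.** Start with $\lambda_1=1$. Suppose the parameters of the frozen series of level $j$ have been chosen. Select $T_j$ in the subsequence, with both $T_j$ and $t_j:=t_{T_j}$ increasing in $j$, such that:

(a) every frozen series of level $j$ satisfies $\mathbb E\operatorname{Leb}(\widehat C_{T_j,t_j}\cap[0,1])\le(\Lambda+1)2^{-j}$;

(b) the first $j-1$ masks have joint $\beta$-coefficient at most $2^{-j}$ at lag $t_j-T_j$.

Condition (a) can be met by (4), since there are finitely many frozen series. Now set $L_j=t_j$ for odd $j$ and $L_j=2^jt_j$ for even $j$. Choose $\lambda_{2j}=\lambda_{2j+1}$ with $2^{\lambda_{2j}}\ge2^jt_j^2$.

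**A coverage bound at each level.** Let $\Omega_j$ be the event that mask $j$ is not redrawn at times $2,\dots,T_j$, and that:

- for odd $j$, it is redrawn at some time in $\{T_j+1,\dots,t_j\}$;
- for even $j$, $\sigma_{j,t_j}=1$.

Draw all table entries independently and uniformly, and write $\overline{\mathbb P}$ for the joint law of tables and series. We claim that
$$\overline{\mathbb P}(E_{T_j,t_j}\cap\Omega_j)\le(\Lambda+5)2^{-j}.\tag{11}$$

First, the probability that some message $i\ge2j$ uses a key twice during $1,\dots,t_j$ is at most
$$\sum_{k\ge j}2\binom{t_j}{2}2^{-k}t_k^{-2}\le2^{1-j}.$$
If no key repeats, the table entries used are independent and uniform. At total variation cost $2^{1-j}$, we may therefore replace all pairs $i\ge2j$ at these times by fair bits independent of everything else.

Second, by (b), at cost $2^{-j}$ we may replace the first $j-1$ masks at time $t_j$ by fresh uniform variables.

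In this modified model, condition on $\Omega_j$ and on the first $2j-1$ tables. The message $x_{2j-1,t_j}$ now contains a fresh uniform summand, namely the mask for odd $j$ and the signal for even $j$. Consequently, the calibration sample, $Z_{t_j}$, and $e_{t_j}$ are mutually independent, and $e_{t_j}$ is uniform. The coverage probability thus equals $\mathbb E\operatorname{Leb}(\widehat C_{T_j,t_j}\cap[0,1])$.

Condition further on $\xi_{j,1}$. The calibration sample then has its law under a frozen series, and $Z_{t_j}$ has the marginal law of that series. By (b), the product of these laws is within $2^{-j}$ of their joint law under the frozen series. By (a), the conditional coverage is at most $(\Lambda+2)2^{-j}$. Adding the two replacement costs proves (11).

**Fixing the tables.** The bounds in (11) are summable. Hence, for almost every choice of tables, $\mathbb P(E_{T_j,t_j}\cap\Omega_j)\to0$. Fix such a choice.

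The first redraw of mask $j$ after time 1 occurs at each of the times $2,\dots,L_j+1$ with probability $1/(L_j+1/2)$. Along odd $j$,
$$\mathbb P(\Omega_j)=\frac{t_j-T_j}{t_j+1/2}\to1-\theta.$$
Thus $\mathbb P(E_{T_j,t_j})\le\theta+o(1)$, which proves (i).

For even $j$, a redraw during calibration has probability at most $2^{-j}$. Therefore
$$\mathbb P(E_{T_j,t_j},Z_{t_j}\in A_j)\le\mathbb P(E_{T_j,t_j}\cap\Omega_j)+2^{-j}\to0,$$
which proves (ii). ∎

### A.6 The Sharp Threshold

*Proof of Corollary 3.5.* For large $T$, use Guarded-Local with $H_t=Z_t$, $n=\lfloor\log T\rfloor$, and $k_T\to\infty$ so slowly that $|\mathcal P_{k_T}|\le\log T$. By Theorem 3.3(i), it has setwise coverage at level $\min\{1-\alpha,\theta\}$ for every stationary series.

To check that it is informative, take a regular series and use a uniform grid of about $m^{1/4}$ points of $[0,1]$ in (10). Geometric mixing bounds each leaf's term by $O(m^{-1/2})$. The density bound makes the last term $O(m^{-1/4})$. Hence $\delta_T=O(m^{-1/4}\log T)$, and $n^4\delta_T\to0$. The proof of Theorem 3.3(ii) and bounded convergence give (4) with $\Lambda=1$.

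Conversely, if $\theta<1-\alpha$, then $t_T-T$ is unbounded. Theorem 3.4(i) shows that no informative procedure guarantees a level above $\theta$, even marginally. Finally, $\theta\ge1-\alpha$ is equivalent to $\limsup_Tt_T/T\le1/(1-\alpha)$. ∎
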